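\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Luk}{\mathfrak{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\comm}{\medskip\noindent{\bf Comment}. }
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{\bf Omega--Zeta Pairs, Tuatara Machines,\\ and the Zeta Number of Iota}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calude and Stay proved that the zeta number of a universal self-delimiting or tuatara machine is c.e.\ and random. We strengthen this to an exact description, for each of the two classes, of the pairs $(\Omega,\zeta)$ which come from one universal machine. The zeta numbers of universal self-delimiting machines are precisely the c.e.\ random reals in $(0,E/2)$, where $E$ is the Erd\H{o}s--Borwein constant; for universal tuatara machines the interval is $(0,1)$. The differences $\Omega-\zeta$ and $2\zeta-\Omega$ are always random in the first class. In the second they are asymptotically random, but need not be random. Finally, under the usual halting conventions, the zeta number of the language Iota is not asymptotically random. These results solve a problem and refute a conjecture of Calude and Stay.
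\end{abstract}

\section{Introduction}

We determine which pairs of reals are the Omega number and the zeta number of the same universal machine. Calude and Stay \cite{CS} defined the zeta number and proved that it is c.e.\ and random for universal self-delimiting machines and for universal tuatara machines. They asked whether every Omega number of a universal self-delimiting machine is, effectively, a zeta number of either kind.

For Omega numbers alone the picture is complete: by Calude, Hertling, Khoussainov and Wang \cite{CHKW} and Ku\v{c}era and Slaman \cite{KS}, every c.e.\ random real in $(0,1)$ occurs. Later work treats partially random reals \cite{CHS,T09}, differences of Omega numbers \cite{BL}, and uniformity \cite{BCH}. In these results the weight of a program depends only on its length. The zeta number also depends on where the program lies in the binary tree.

Our main results are two representation theorems. For universal self-delimiting machines, a pair occurs iff it satisfies a geometric condition and two linear combinations of its coordinates are c.e.\ and random (Theorem~\ref{pairs}). For universal tuatara machines, the differences $\Omega-\zeta$ and $2\zeta-\Omega$ must instead dominate a fixed real $\Gamma$, which is asymptotically random but not random (Theorem~\ref{conv}).

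The question of Calude and Stay has a positive answer for tuatara machines. For self-delimiting machines there are two sharp thresholds. The required machine exists iff $\Omega<E/2=0.8033\ldots$ (Theorem~\ref{range}). One algorithm finds it whenever $\Omega<\ln2=0.6931\ldots$, and no larger constant has this property (Theorem~\ref{effective}).

Turing completeness cannot replace universality, even approximately. It was conjectured in \cite{CS} that the zeta number of Iota is asymptotically random. We prove that, under the usual halting conventions, its prefixes can be compressed by a constant factor (Theorem~\ref{erase} and Corollary~\ref{iota}). The last section lists some remaining questions.

\section{Omega--zeta pairs}

Machines are partial computable functions on binary strings. Let $N(x)$ be the integer with binary expansion $1x$. For a set of strings $A$ put
\[
\Omega_A=\sum_{x\in A}2^{-|x|},\qquad \zeta_A=\sum_{x\in A}\frac1{N(x)},\qquad v(A)=(\Omega_A,\zeta_A).
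\]
For a machine $M$, the numbers $\Omega_M,\zeta_M$ are those of $\dom(M)$, and $K_M(x)$ is the least length of a program $p$ with $M(p)=x$.

\begin{defn}[\cite{CS}]
A machine $M$ is {\em self-delimiting} if its domain is prefix-free, {\em convergent} if $\zeta_M<\infty$, and {\em tuatara} if $\zeta_M\le1$. A member $W$ of one of these classes is {\em universal} if $K_W\le K_M+O(1)$ for each $M$ in the class.
\end{defn}

Fix a universal self-delimiting machine $U_0$ and write $H=K_{U_0}$. A real of either sign is {\em c.e.}\ if it is the limit of a computable increasing sequence of rationals. Let $\gamma[n]$ be the first $n$ bits of the fractional part of $\gamma$. The real $\gamma$ is {\em random} if $H(\gamma[n])\ge n-O(1)$, and {\em asymptotically random} if $H(\gamma[n])/n\to1$. Randomness is preserved by adding a rational and by multiplying by a non-zero rational. Chaitin \cite{Ch} proved that $\Omega_U$ is random for every universal self-delimiting $U$. We use the Kraft--Chaitin Lemma in its on-line form: requests for strings of lengths $\ell_1,\ell_2,\ldots$ can be served one at a time, effectively and by pairwise incomparable strings, as long as $\sum2^{-\ell_i}\le1$. See \cite{DH} for background.

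A c.e.\ real $\alpha$ {\em dominates} a c.e.\ real $\gamma$ if $\alpha-\eps\gamma$ is c.e.\ for some rational $\eps>0$, hence for all smaller ones. The following facts come from the work of Solovay and from \cite{CHKW,KS,DHN}; see \cite[Chapter 9]{DH}.

\begin{thm}\label{known}
Let $\alpha,\gamma$ be c.e.\ reals.
\begin{enumerate}
\item[\rm a)] If $\gamma-\gamma_s=O(\alpha-\alpha_s)$ for some computable non-decreasing rational sequences $\alpha_s\to\alpha$ and $\gamma_s\to\gamma$, then $\alpha$ dominates $\gamma$.
\item[\rm b)] If $\alpha$ dominates $\gamma$, then $H(\gamma[n])\le H(\alpha[n])+O(1)$.
\item[\rm c)] If $\alpha$ is random, then $\alpha$ dominates $\gamma$.
\item[\rm d)] The sum $\alpha+\gamma$ is random iff at least one of $\alpha,\gamma$ is random.
\end{enumerate}
\end{thm}

In particular, if $\alpha$ is random, then $\alpha-\eps\gamma=\alpha/2+(\alpha/2-\eps\gamma)$ is c.e.\ and random for all small rationals $\eps>0$.

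\medskip

We view a zeta number as a Riemann sum. To a string $x$ attach the point $t_x=1+0.x$ and the interval $I_x=[t_x,t_x+2^{-|x|}]\subseteq[1,2]$. Two strings are incomparable iff their intervals have disjoint interiors. Since $1/N(x)=2^{-|x|}/t_x$, the excess
\[
e(x)=\frac1{N(x)}-\int_{I_x}\frac{dt}t=\int_{I_x}\frac{t-t_x}{t\,t_x}\,dt
\]
satisfies
\begin{equation}\label{excess}
\frac{4^{-|x|}}8\le e(x)\le\frac1{2N(x)^2}\le\frac{4^{-|x|}}2 .
\end{equation}

Let $R$ be a finite union of intervals $I_x$, of measure $|R|$. For $0\le r\le|R|$, let $\varphi_R^+(r)$ and $\varphi_R^-(r)$ be the integrals of $1/t$ over the leftmost and the rightmost part of $R$ of measure $r$. They are the largest and the smallest integral over subsets of $R$ of that measure. Both are continuous in $r$, so the set
\[
Z(R)=\{(r,q)\mid 0<r<|R|,\ \varphi_R^-(r)<q<\varphi_R^+(r)\}
\]
is open.

\begin{lem}\label{lens}
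{\rm a)} We have $\varphi_R^+(r)-\varphi_R^-(r)\ge r(|R|-r)/4$.

{\rm b)} Each point of $Z(R)$ is a limit of points $v(G)$, where $G$ is finite and prefix-free and $I_x\subseteq R$ for all $x\in G$.
\end{lem}
\begin{proof}
Let $\rho(s)$ be the least $t\ge1$ with $|R\cap[1,t]|=s$. For $0\le d\le|R|-r$, the set $S_d=R\cap[\rho(d),\rho(d+r)]$ has measure $r$, and
\[
\int_{S_d}\frac{dt}t=\int_0^r\frac{ds}{\rho(s+d)}.
\]
As $d$ increases, this passes continuously from $\varphi_R^+(r)$ to $\varphi_R^-(r)$. From $\rho(s+d)\ge\rho(s)+d$ we get $1/\rho(s)-1/\rho(s+d)\ge d/4$, which gives a). For b), choose $d$ so that the integral is $q$, take $G=\{x\mid |x|=n,\ I_x\subseteq S_d\}$, and let $n\to\infty$.
\end{proof}

The next lemma turns approximations into an exact, effective representation.

\begin{lem}\label{chase}
Let $0<a<b$ be rationals and $\Lambda=\{(r,q)\mid aq<r<bq\}$. Let $P=(\alpha,\beta)$, where $\alpha-a\beta$ and $b\beta-\alpha$ are c.e. Suppose that $\GG$ is a decidable family of finite sets of strings such that:
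\begin{enumerate}
\item[\rm i)] $P-v(G_0)\in\Lambda$ for some $G_0\in\GG$;
\item[\rm ii)] if $G\in\GG$, $Q-v(G)\in\Lambda$ and $P-Q\in\Lambda$, then $Q$ is a limit of points $v(G')$ with $G\subseteq G'\in\GG$.
\end{enumerate}
Then there is a computable chain $G_0\subseteq G_1\subseteq\cdots$ in $\GG$ with $v(\bigcup_sG_s)=P$.
\end{lem}
\begin{proof}
In the coordinates $(r-aq,\,bq-r)$, the cone $\Lambda$ is the open positive quadrant and both coordinates of $P$ are c.e. So there is a computable sequence of rational points $P_s\to P$ with $P_1-v(G_0)\in\Lambda$ and $P_{s+1}-P_s\in\Lambda$. Given $G_{s-1}$ with $P_s-v(G_{s-1})\in\Lambda$, search for $G_s\supseteq G_{s-1}$ in $\GG$ such that $v(G_s)$ is within $2^{-s}$ of $P_s$ and $P_{s+1}-v(G_s)\in\Lambda$. The search succeeds by ii), applied to $Q=P_s$, because $\Lambda$ is open.
\end{proof}

For necessary conditions we use the fact that a random Omega number cannot owe its randomness to a rapidly shrinking part of the domain.

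\begin{lem}\label{spread}
Let $A$ be c.e.\ and prefix-free, with $\Omega_A$ random. Let $X_1\supseteq X_2\supseteq\cdots$ be uniformly computable sets of strings. If $\sum_k\Omega_{A\cap X_k}<\infty$, then $\Omega_{A\setminus X_k}$ is random for some $k$.
\end{lem}
\begin{proof}
The sum $\sigma=\sum_j\Omega_{A\cap X_j}$ is c.e., so $\Omega_A/2-\sigma/k$ is c.e.\ for some $k$. The real
\[
\sigma-k\,\Omega_{A\cap X_k}=\sum_{j\le k}\Omega_{A\cap(X_j\setminus X_k)}+\sum_{j>k}\Omega_{A\cap X_j}
\]
is c.e.\ too. Now apply Theorem~\ref{known}\,d) to
\[
\Omega_{A\setminus X_k}=\Omega_A/2+(\Omega_A/2-\sigma/k)+(\sigma/k-\Omega_{A\cap X_k}).\qedhere
\]
\end{proof}

\begin{defn}
A {\em frame} is a finite prefix-free set $F$, possibly empty, with $\Omega_F<1$. Let $R_F$ be the closure of $[1,2]\setminus\bigcup_{x\in F}I_x$. Put $a_F=\min R_F$, $b_F=\max R_F$, and
\[
\Phi_F^\pm(\alpha)=\zeta_F+\varphi^\pm_{R_F}(\alpha-\Omega_F)\qquad(\Omega_F\le\alpha\le1).
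\]
\end{defn}

\begin{prop}\label{gaps}
Let $A$ be c.e.\ and prefix-free, with $\Omega_A$ random. For every frame $F\subseteq A$, the reals $\Omega_A-a_F\zeta_A$ and $b_F\zeta_A-\Omega_A$ are c.e.\ and random. In particular, so are $\Omega_A-\zeta_A$ and $2\zeta_A-\Omega_A$.
\end{prop}
\begin{proof}
Write $a=a_F$ and $b=b_F$. The two reals are
\[
\sum_{x\in A}2^{-|x|}(1-a/t_x)\quad\text{and}\quad\sum_{x\in A}2^{-|x|}(b/t_x-1).
\]
For $x\in A\setminus F$ we have $I_x\subseteq[a,b]$, so both brackets are non-negative. Let $X_k$ consist of the strings $x$ with $I_x\subseteq[a,a+2^{-k}]$ or $I_x\subseteq[b-2^{-k},b]$. As $A$ is prefix-free, $\Omega_{A\cap X_k}\le2^{1-k}$. By Lemma~\ref{spread}, fix $k$ such that $\Omega_{A\setminus X_k}$ is random.

If $x\in A\setminus(F\cup X_k)$ and $|x|>k$, then $a+2^{-k-1}<t_x<b-2^{-k}$, so both brackets are at least $2^{-k-2}$. Subtracting $2^{-k-2}\Omega_{A\setminus X_k}$ from either series therefore leaves only finitely many negative terms, hence a c.e.\ real. Theorem~\ref{known}\,d) completes the proof. The last assertion is the case $F=\emptyset$.
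\end{proof}

\comm Adding the last two reals gives $\zeta_A$, so the proposition contains the randomness theorem of \cite{CS} for self-delimiting machines. Barmpalias and Lewis-Pye \cite{BL} proved that, for c.e.\ random $\alpha$ and $\beta$, the real $q\beta-\alpha$ is c.e.\ for rationals $q$ above a critical value, and its negative is c.e.\ below that value. For $(\Omega_A,\zeta_A)$, Proposition~\ref{gaps} places the critical value strictly between $a_F$ and $b_F$.

\medskip

We can now describe all pairs. The plan of the last implication below, to simulate $U_0$ on a small cylinder and then pad the domain, comes from \cite{CHKW}. Here the padding has to reach two prescribed sums at once.

\begin{thm}\label{pairs}
For reals $\alpha,\beta$ the following are equivalent:
\begin{enumerate}
\item[\rm 1)] $(\alpha,\beta)=(\Omega_U,\zeta_U)$ for a universal self-delimiting machine $U$.
\item[\rm 2)] $(\alpha,\beta)=(\Omega_C,\zeta_C)$ for a self-delimiting machine $C$, and $\alpha$ is random.
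\item[\rm 3)] For some frame $F$, the reals $\alpha-a_F\beta$ and $b_F\beta-\alpha$ are c.e.\ and random, and
\[
\Omega_F<\alpha<1,\qquad\Phi_F^-(\alpha)<\beta<\Phi_F^+(\alpha).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Chaitin's theorem shows that 1) implies 2).

\smallskip
{\em 2) implies 3).} Let $A=\dom(C)$, $F_n=\{x\in A\mid|x|\le n\}$ and $\tau(n)=\alpha-\Omega_{F_n}$. As $\alpha$ is irrational, $\Omega_{F_n}<\alpha<1$. As excesses are positive, $\Phi^-_{F_n}(\alpha)<\beta$. By Proposition~\ref{gaps}, one of the frames $F_n$ works unless
\begin{equation}\label{above}
\Phi^+_{F_n}(\alpha)\le\beta\quad\text{for all }n.
\end{equation}
Assume (\ref{above}). We shall raise $\Phi^+$ slightly by merging many long programs into a single shorter one.

Lemma~\ref{spread}, applied to $X_k=\{x\mid|x|>2^k\}$, shows that $\sum_k\tau(2^k)=\infty$, since each $\Omega_{A\setminus X_k}$ is rational. On the other hand, the numbers $2^{-k}+32(\tau(2^k)-\tau(2^{k+2}))$ have a finite sum. Thus there are arbitrarily large $m$ such that, with $n=4m$,
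\[
\tau(m)\ge1/m,\qquad\tau(m)-\tau(n)\le\tau(m)/32.
\]
Fix such an $m$, large enough for the estimates below.

For a string $y$ of length $m$, let $A_y$ be the set of its proper extensions in $A$. Put $\mu=\Omega_{A_y}$ and $\nu=\Omega_{A_y\cap F_n}$. The sums of $\mu$ and $\nu$ over all $y$ are $\tau(m)$ and $\tau(m)-\tau(n)$. We can choose $y$ such that
\begin{equation}\label{good}
\nu\le\mu/8,\qquad\mu\ge2^{-m}/(4m),\qquad a_{F_n},b_{F_n}\notin I_y.
\end{equation}
Indeed, the sums of $\mu$ over the strings violating these conditions are at most $8(\tau(m)-\tau(n))$, $1/(4m)$ and $4\cdot2^{-m}$ respectively, and each bound is at most $\tau(m)/4$.

Let $z=y0^j$, with $j\ge0$ chosen so that $\mu/2<2^{-|z|}\le\mu$, and put
\[
F=(F_n\setminus A_y)\cup\{z\},\qquad r=\alpha-\Omega_F=\tau(n)+\nu-2^{-|z|}.
\]
Since $A_y\ne\emptyset$, no prefix of $y$ is in $A$, so $F$ is prefix-free. Moreover $1/(2m)\le r\le\tau(n)$, so $F$ is a frame with $\Omega_F<\alpha$. By (\ref{good}), $a_F\le a_{F_n}$ and $b_F\ge b_{F_n}$. As $\beta$ is c.e., Proposition~\ref{gaps} for $F_n$ and Theorem~\ref{known}\,d) show that $\alpha-a_F\beta$ and $b_F\beta-\alpha$ are c.e.\ and random.

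Let $S$ be the union of $(t_y+2^{-|z|},t_y+\mu]$ and the intervals $I_x$ with $x\in A\setminus(F_n\cup A_y)$. It is a subset of $R_F$ of measure $r$. The integral of $1/t$ over $[t_y,t_y+\mu]$ is at least its integral over $\bigcup_{x\in A_y}I_x$. Hence, by (\ref{excess}) and (\ref{good}),
\begin{align*}
\Phi_F^+(\alpha)\ge\zeta_F+\int_S\frac{dt}t
&\ge\beta+e(z)-\sum_{x\in A_y\cap F_n}e(x)-\sum_{x\in A\setminus F_n}e(x)\\
&\ge\beta+\frac{\mu^2}{32}-\frac{\mu^2}{128}-2^{-4m}>\beta.
\end{align*}

Finally, let $S'$ be the leftmost part of $R_F$ of measure $r$. The set $S'\setminus I_y$ lies in $R_{F_n}$ and has measure at most $\tau(n)$. The string $z$ and the set $S'\cap I_y$ together contribute at most $2^{-m}$ to $\Phi_F^+(\alpha)$. So $\Phi^+_F(\alpha)\le\Phi^+_{F_n}(\alpha)+2^{-m}$. Since $|R_F|-r=1-\alpha$, Lemma~\ref{lens}\,a) and (\ref{above}) give
\[
\Phi_F^-(\alpha)\le\beta+2^{-m}-\frac{1-\alpha}{8m}<\beta.
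\]

\smallskip
{\em 3) implies 1).} The sum of the two random reals in 3) is $(b_F-a_F)\beta$, so $\beta$ is c.e. For a small $h=2^{-j}$ put $a=a_F+h$ and $b=b_F-h$. The set $R_F$ contains three intervals with disjoint interiors,
\[
I_u=[a_F,a],\qquad I_w=[a,a+h],\qquad I_{u'}=[b,b_F].
\]
Let $R'$ be the closure of the rest of $R_F$. Passing from $R_F$ to $R'$ changes $\varphi^\pm(\alpha-\Omega_F)$ by at most $3h$. So we can fix $h$ such that $(\alpha,\beta)-v(F)\in Z(R')$ and both $\alpha-a\beta$ and $b\beta-\alpha$ are c.e.\ and random.

Put $B=\{w0^cp\mid p\in\dom(U_0)\}$ and $P=(\alpha',\beta')=(\alpha,\beta)-v(F)-v(B)$. Up to rational summands, $\alpha'-a\beta'$ and $b\beta'-\alpha'$ are
\[
(\alpha-a\beta-\Omega_B)+a\zeta_B\quad\text{and}\quad(b\beta-\alpha-\Omega_B)+(2\Omega_B-b\zeta_B).
\]
Here $\Omega_B=2^{-c}h\,\Omega_{U_0}$, and the series for $2\Omega_B-b\zeta_B$ has non-negative terms. For large $c$, therefore, both reals are c.e.\ and $P\in Z(R')$.

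Let $\Lambda$ be as in Lemma~\ref{chase}; both coordinates are positive on $\Lambda$. Since $Z(R')$ is open, Lemma~\ref{lens}\,b) gives a finite prefix-free $G_0$, with intervals in $R'$, such that $P-v(G_0)\in\Lambda$ and $\alpha'-\Omega_{G_0}<h$. Let $\GG$ consist of the finite prefix-free sets obtained from $G_0$ by adding extensions of $u$ and $u'$.

To check condition ii), let $G\in\GG$, $(r,q)=Q-v(G)\in\Lambda$ and $P-Q\in\Lambda$. Then
\[
r<\alpha'-\Omega_G<h-(\Omega_G-\Omega_{G_0}).
\]
So $G$ leaves uncovered a part of measure greater than $r$ in each of $I_u$ and $I_{u'}$. If $R$ is the closure of the union of these parts, then
\[
\varphi_R^-(r)\le r/b<q<r/a\le\varphi_R^+(r),
\]
and Lemma~\ref{lens}\,b) yields ii).

Lemma~\ref{chase} now provides a c.e.\ set $G_\infty$ with $v(G_\infty)=P$. The sets $F$, $B$, $G_\infty$ are disjoint and their union is prefix-free. Define $U(w0^cp)=U_0(p)$, and let $U$ output the empty string on $F\cup G_\infty$. This machine satisfies 1).
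\end{proof}

\begin{example}
With the empty frame, condition 3) says that $\alpha-\beta$ and $2\beta-\alpha$ are c.e.\ and random, $0<\alpha<1$, and
\[
\ln\frac2{2-\alpha}<\beta<\ln(1+\alpha).
\]
For instance, some universal self-delimiting machines have $\Omega_U=\frac32\zeta_U$.

Other frames are needed as well, and the possible values of $\zeta_U$ for a given $\Omega_U$ can have gaps. Suppose that $0.5<\Omega_U<0.55$. If $0\in\dom(U)$, then $\zeta_U>0.5$. Otherwise each program $x$ extends $00$ or has $t_x\ge5/4$, so $\zeta_U\le\frac1{20}+\frac45\Omega_U<0.49$.
\end{example}

Let $E=\sum_{k\ge1}1/(2^k-1)=1.6066\ldots$ be the Erd\H{o}s--Borwein constant.

\begin{thm}\label{range}
A real $\beta$ is the zeta number of a universal self-delimiting machine iff it is c.e.\ and random and $0<\beta<E/2$.
\end{thm}
\begin{proof}
Let $A$ be an infinite prefix-free set. By K\"onig's Lemma there is an infinite sequence $x_1x_2\cdots$ with no prefix in $A$. Each element of $A$ extends one of the strings $y_k=x_1\cdots x_{k-1}(1-x_k)$. The extensions of $y_k$ contribute at most $2^{-k}/t_{y_k}=1/N(y_k)$ to $\zeta_A$. Put $n_k=N(x_1\cdots x_k)$, so that $n_0=1$ and $\{n_{k+1},N(y_{k+1})\}=\{2n_k,2n_k+1\}$. The identity
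\[
\frac1n=\frac1{2n}+\frac1{2n+1}+\frac1{2n(2n+1)}
\]
telescopes to
\[
\zeta_A\le\sum_{k\ge1}\frac1{N(y_k)}=1-\sum_{k\ge0}\frac1{2n_k(2n_k+1)}.
\]
The right side is largest when every $n_k$ is largest, that is, for the sequence $111\cdots$. In that case $N(y_k)=2^{k+1}-2$. Hence $\zeta_A\le E/2$. The zeta number of a universal self-delimiting machine is c.e.\ and random, so it differs from the computable real $E/2$.

Conversely, let $\beta\in(0,E/2)$ be c.e.\ and random. The zeta numbers of the frames $D_k=\{1^i0\mid0\le i<k\}$ increase from $0$ to $E/2$. Choose $k$ with $\zeta_{D_k}<\beta\le\zeta_{D_{k+1}}$, and put $F=D_k$ and $n=N(1^k)$. Then $R_F=I_{1^k}$ and
\[
\Phi_F^\pm(\Omega_F)=\zeta_F<\beta\le\zeta_F+\frac1{2n}<\zeta_F+\ln\Big(1+\frac1n\Big)=\Phi_F^\pm(1).
\]
So the mean of $\Phi_F^-$ and $\Phi_F^+$ equals $\beta$ somewhere in $(\Omega_F,1)$. By Lemma~\ref{lens}\,a) and continuity, $\Phi_F^-(\alpha)<\beta<\Phi_F^+(\alpha)$ for all $\alpha$ in an open interval. Choose $\alpha$ in that interval of the form $\frac12(a_F+b_F)\beta+q$, with $q$ rational. Condition 3) of Theorem~\ref{pairs} then holds.
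\end{proof}

Every c.e.\ random real in $(E/2,1)$ is thus an Omega number, but not a zeta number, of a universal self-delimiting machine. The problem in \cite{CS} also asks for an effective construction, and here the threshold is lower. Part b) below forces long programs by raising the target in small steps, a device used for Omega numbers by Bienvenu, Csima and Harrison-Trainor \cite{BCH}.

\begin{thm}\label{effective}
{\rm a)} There is an algorithm which, from an index of any universal self-delimiting machine $U$ with $\Omega_U<\ln2$, finds a universal self-delimiting machine $V$ with $\zeta_V=\Omega_U$.

{\rm b)} No such algorithm exists if $\ln2$ is replaced by any $\theta>\ln2$, even if $V$ is not required to be universal.
\end{thm}
\begin{proof}
a) Enumerate $\dom(U)$ as $p_1,p_2,\ldots$ and put $\omega_s=\sum_{i\le s}2^{-|p_i|}$. We obtain programs for $V$ from the Kraft--Chaitin Lemma. Let $G$ be the set obtained so far. During stage $s$ we keep $\zeta_G\le\omega_s$, so that
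\begin{equation}\label{room}
1-\Omega_G\ge\int_{R_G}\frac{dt}t\ge\ln2-\zeta_G\ge\ln2-\Omega_U>0.
\end{equation}

At stage $s$, first request a program with output $U(p_s)$, of the least length $\ell\ge|p_s|$ such that $2^{-\ell}\le1-\Omega_G$. This adds at most $2^{-|p_s|}$ to $\zeta_G$. By (\ref{room}), $\ell-|p_s|$ is bounded independently of $s$, so $V$ is universal.

Next, while $\omega_s-\zeta_G>2^{-s}$, request a program of length $s$ with empty output. There is room for it, because $1-\Omega_G\ge\ln2-\zeta_G>2^{-s}$. It adds between $2^{-s-1}$ and $2^{-s}$ to $\zeta_G$. So the stage ends with $0\le\omega_s-\zeta_G\le2^{-s}$, and $\zeta_V=\Omega_U$.

\smallskip
b) Suppose that an algorithm works for $\theta$. Choose $\eps=2^{-c}$ and an integer $J$ with $\ln2+\eps<J\eps$ and $(J+1)\eps<\min(\theta,1)$. We build $U$, using the Recursion Theorem to run the algorithm on its index. Put $U(0^cp)=U_0(p)$. In addition we keep a counter $j\le J$, initially $0$. Each time it increases we add to $\dom(U)$ a new string of length $c$, different from $0^c$. Whatever happens, $U$ is universal and self-delimiting, and the final value of $j$ satisfies
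\[
j\eps<\Omega_U<(j+1)\eps<\theta.
\]
So the algorithm returns a self-delimiting $V$ with $\zeta_V=\Omega_U$.

The counter is governed by an enumeration of $\dom(V)$. After each new string, let $\xi$ be the current partial sum of $\zeta_V$. If $\xi>(j+1)\eps$, freeze the counter for ever. Otherwise, if $\xi>j\eps$ and $j<J$, increase $j$ by one.

Freezing would give $\zeta_V>\Omega_U$, so it never happens. The counter reaches $J$, since otherwise $\zeta_V\le j\eps<\Omega_U$. At all times $(j-1)\eps\le\xi\le(j+1)\eps$, hence $1/N(x)\le2\eps$ for every $x\in\dom(V)$. By (\ref{excess}), $e(x)\le\eps/N(x)$ for these $x$. Therefore
\[
\zeta_V\le\ln2+\eps\zeta_V<J\eps<\Omega_U,
\]
a contradiction.
\end{proof}

\section{Tuatara machines}

\begin{fact}\label{same}
A convergent (tuatara) machine $W$ is universal for its class iff $K_W=H+O(1)$. In that case $\Omega_W$ is random.
\end{fact}
\begin{proof}
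If $M$ is convergent, then $\Omega_M\le2\zeta_M\le2^c$ for some $c$. The Kraft--Chaitin Lemma gives a self-delimiting $C$ with $K_C=K_M+c$ and $\Omega_C=2^{-c}\Omega_M$. So $H\le K_M+O(1)$. As $U_0$ is tuatara, the equivalence follows. If $M$ is universal, then so is $C$, and Chaitin's theorem applies.
\end{proof}

\comm From a universal self-delimiting $U$, Calude and Stay \cite{CS} effectively construct a tuatara machine $W$ with $\zeta_W=\Omega_U$ and $K_W\le H+O(1)$. By Fact~\ref{same}, their machine is already universal tuatara. This answers the tuatara half of their question.

\medskip

The description of pairs takes more work, because Proposition~\ref{gaps} fails without prefix-freeness. The following real measures exactly how far it can fail.

\begin{defn}
For $k\ge0$ let $c_k=\#\{x\mid H(x)\le k\}$ and $w_k=2^{-k}c_k$. Put
\[
\Delta=\sum_kw_k,\qquad\Gamma=\sum_kw_k^2.
\]
\end{defn}

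We have $w_k\le1$ and $\Delta=2\sum_x2^{-H(x)}\le2$, so both reals are finite and c.e. The Coding Theorem \cite{Ch} says that a non-negative, lower semicomputable, summable function of $k$ is $O(2^{-H(k)})$. This gives the familiar bound $w_k=O(2^{-H(k)})$.

Let $H_s(x)$ be the least length of a program of length at most $s$ on which $U_0$ outputs $x$ within $s$ steps, or $\infty$ if there is none. Replacing $H$ by $H_s$ defines integers $c_{k,s}$ and a computable non-decreasing sequence of rationals $\Gamma_s\to\Gamma$.

\begin{prop}\label{gamma}
The real $\Gamma$ is not random, but $H(\Gamma[n])\ge n-2\log_2n-O(1)$.
\end{prop}
\begin{proof}
If $\Gamma$ were random, $\Gamma-4\eps\Delta$ would be c.e.\ for some rational $\eps>0$. Almost all $w_k$ are below $\eps$, and $2\eps w-w^2$ increases on $[0,\eps]$, so $2\eps\Delta-\Gamma$ is c.e. Then $-\Gamma=(\Gamma-4\eps\Delta)+2(2\eps\Delta-\Gamma)$ would be c.e., and $\Gamma$ computable, a contradiction.

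From $H(x)\le|x|+2\log_2|x|+O(1)$ we get $c_k\ge\delta2^k/k^2$ for some $\delta>0$ and all large $k$. Given $\Gamma[n]$ we can find $s$ with $\Gamma-\Gamma_s\le2^{1-n}$. If $c_{k,s}<c_k$, then $\Gamma-\Gamma_s\ge4^{-k}c_k\ge\delta2^{-k}/k^2$. This is impossible for $k=n-\lceil2\log_2n\rceil-d$, with $d$ a suitable constant and $n$ large. For this $k$, the first string $x$ with $H_s(x)>k$ has $H(x)>k$, and it was computed from $\Gamma[n]$.
\end{proof}

\begin{thm}\label{conv}
There is a universal convergent machine $W$ with $(\Omega_W,\zeta_W)=(\alpha,\beta)$ iff $\alpha$ is random and both $\alpha-\beta$ and $2\beta-\alpha$ are positive c.e.\ reals dominating $\Gamma$. The same conditions, together with $\beta\le1$, characterise the pairs of universal tuatara machines.
\end{thm}
\begin{proof}
By Fact~\ref{same} it suffices to treat convergent machines. Put $\gamma_1=\alpha-\beta$ and $\gamma_2=2\beta-\alpha$. A program $p$ contributes to these differences the non-negative amounts
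\[
g_1(p)=2^{-|p|}\,\frac{t_p-1}{t_p},\qquad g_2(p)=2^{-|p|}\,\frac{2-t_p}{t_p}.
\]

Suppose that $W$ exists. Then $\alpha$ is random and $\gamma_1,\gamma_2$ are c.e. Let $s(x)$ be the least $s$ with $H_s(x)=H(x)$, and put $f(x)=2^{-H(x)-H(H(x))}$. We have
\begin{equation}\label{tail}
\Gamma-\Gamma_s\le\sum_k2^{1-k}w_k(c_k-c_{k,s})
\le\sum_{s(x)>s}\ \sum_{k\ge H(x)}2^{1-k}w_k
=O\Big(\sum_{s(x)>s}f(x)\Big).
\end{equation}
The last step uses $w_{j+i}=O(2^{-H(j+i)})=O((i+1)^22^{-H(j)})$.

Let $p_x$ be a shortest $W$-program for $0^{s(x)}1x$. This output determines $x$, and can be computed from a shortest $U_0$-program for $x$. So $x\mapsto p_x$ is one-to-one, $|p_x|=H(x)+O(1)$, and $H(p_x)\ge|p_x|-O(1)$.

Suppose that a string $p$ of length $k$ starts with $H(k)+d$ equal bits. It can be described by a shortest program for $k$, a self-delimiting code for $d$, its first bit, and its last $k-H(k)-d$ bits. Thus $H(p)\le k-d+2\log_2(d+1)+O(1)$. It follows that the initial run of equal bits in $p_x$ has length
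\[
\ell\le H(|p_x|)+O(1)=H(H(x))+O(1).
\]
For almost all $x$ we then have $\ell<|p_x|$, so both $t_{p_x}-1$ and $2-t_{p_x}$ are at least $2^{-\ell-1}$. Hence
\begin{equation}\label{each}
f(x)=O(g_i(p_x))\qquad\text{for $i=1,2$ and almost all $x$.}
\end{equation}
In particular $\gamma_i>0$.

Let $\gamma_{i,s}$ be the sum of $g_i(p)$ over the programs of length at most $s$ on which $W$ halts within $s$ steps with an output of length at most $s$. If $s(x)>s$, then $p_x$ is not among them. By (\ref{tail}) and (\ref{each}), $\Gamma-\Gamma_s=O(\gamma_i-\gamma_{i,s})$ for large $s$. So $\gamma_i$ dominates $\Gamma$, by Theorem~\ref{known}\,a).

\smallskip
Conversely, assume the conditions. Since $\alpha=2\gamma_1+\gamma_2$, one of $\gamma_1,\gamma_2$ is random. Suppose first that $\gamma_2$ is. Fix a large even $c$. For each even $k$, enumerate the strings $x$ with $H(x)\le k$. To the $j$th one, $0\le j<c_k$, assign as a program the $j$th string $p$ of length $k+c$ in lexicographical order. Then
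\[
g_1(p)\le4^{-c}(2j+1)4^{-k},\qquad g_2(p)\le2^{-c}2^{-k}.
\]
Summed over all $k$ and all $j<c_k$, the right sides give $4^{-c}\Gamma$ and $2^{-c}\Delta$. So, if $B$ is the set of assigned programs, the reals
\[
4^{-c}\Gamma-\sum_{p\in B}g_1(p)\quad\text{and}\quad2^{-c}\Delta-\sum_{p\in B}g_2(p)
\]
are non-negative and c.e. As $\gamma_1$ dominates $\Gamma$ and $\gamma_2$ dominates $\Delta$, both reals $\gamma_i-\sum_{p\in B}g_i(p)$ are positive and c.e.\ when $c$ is large. If instead $\gamma_1$ is random, list the programs in decreasing lexicographical order. Then $2-t_p=(j+1)2^{-k-c}$, and the same argument applies with the indices $1$ and $2$ exchanged.

Apply Lemma~\ref{chase} with $a=1$, $b=2$, $P=(\alpha,\beta)-v(B)$, $G_0=\emptyset$, and $\GG$ the family of finite sets of strings of odd lengths. For ii), we must approximate any pair $(d_1,d_2)$ of positive reals by sums of $(g_1,g_2)$ over new strings. At any length $n\ge k$, the extensions of $0^k$ together contribute $(0,2^{-k})+O(4^{-k})$, and those of $1^k$ contribute $(2^{-k-1},0)+O(4^{-k})$. Use the former at $\lfloor2^kd_2\rfloor$ unused odd lengths and the latter at $\lfloor2^{k+1}d_1\rfloor$ such lengths. The error tends to $0$ as $k\to\infty$.

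We obtain a c.e.\ set $G_\infty$, disjoint from $B$, with $v(B\cup G_\infty)=(\alpha,\beta)$. Let $W$ act on $B$ as assigned and output the empty string on $G_\infty$. Then $K_W\le H+c+1$, so $W$ is universal.
\end{proof}

\begin{cor}
{\rm a)} For every universal convergent machine $W$, the reals $\Omega_W-\zeta_W$ and $2\zeta_W-\Omega_W$ are asymptotically random.

{\rm b)} The zeta numbers of universal tuatara machines are exactly the c.e.\ random reals in $(0,1)$. Each is attained by such a machine for which $\Omega_W-\zeta_W$ is not random.
\end{cor}
\begin{proof}
For a), use Theorem~\ref{conv}, Proposition~\ref{gamma} and Theorem~\ref{known}\,b). For b), the real $2\zeta_W=\Omega_W+(2\zeta_W-\Omega_W)$ is c.e.\ and random. Conversely, given a c.e.\ random $\beta\in(0,1)$, apply Theorem~\ref{conv} with $\alpha=\beta+\eps\Gamma$ for a small rational $\eps>0$.
\end{proof}

\section{The zeta number of Iota}

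The programs of Barker's language Iota, as presented in \cite{CS}, form the prefix-free set $\Luk$ generated by two rules: $0\in\Luk$, and $1pq\in\Luk$ for $p,q\in\Luk$. The program $0$ denotes $\iota=\lambda f.f\mathsf{SK}$, where $\mathsf S=\lambda xyz.xz(yz)$ and $\mathsf K=\lambda xy.x$. The program $1pq$ denotes $p$ applied to $q$. From $\Omega_\Luk\le1$ and $\Omega_\Luk=\frac12+\frac12\Omega_\Luk^2$ we get $\Omega_\Luk=1$.

The tail of the series for $\Omega_\Luk$ decays only polynomially in the length, which makes asymptotic randomness plausible. The obstruction is that large parts of a typical program have no influence on halting.

\begin{defn}
A program $u\in\Luk$ is an {\em eraser} for $A\subseteq\Luk$ if membership in $A$ is unchanged whenever a subprogram $1uq$ is replaced by $1uq'$, where $q,q'\in\Luk$.
\end{defn}

We need a result of Tadaki.

\begin{thm}[{\cite[Lemma 1 and Theorem 11]{T09}}]\label{tadaki}
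Let $\theta\in(0,1]$ be computable. If $\gamma=\sum_id_i$ for a computable sequence of positive reals with $\sum_id_i^\theta<\infty$, then $H(\gamma[n])\le\theta n+o(n)$.
\end{thm}

The count in the next proof adapts the generating-function method for combinatory terms which avoid a given subterm; see \cite{BGZ}.

\begin{thm}\label{erase}
Let $A\subseteq\Luk$ be c.e.\ and have an eraser $u$. Put $\ell=|u|+1$. Then, for $\gamma=\zeta_A$ and for $\gamma=\Omega_A$,
\[
\limsup_{n\to\infty}\frac{H(\gamma[n])}n\le1-\log_2\Big(1+\frac{4^{-\ell}}3\Big)<1.
\]
\end{thm}
\begin{proof}
Define the {\em pattern} $\pi(p)$ of a program, a word over $\{0,1,*\}$, by
\[
\pi(0)=0,\qquad\pi(1uq)=*,\qquad\pi(1pq)=1\pi(p)\pi(q)\quad(p\ne u).
\]
If $\pi(p)$ has no star, then $\pi(p)=p$. Also $\pi(u)=u$, since $u$ is too short to contain $1u$. Hence $\pi(p)=u$ iff $p=u$. Every program with pattern $T$ arises by replacing each star of $T$ by a program $1uq$. So $A$ is a union of classes $\pi^{-1}(T)$. Let $\|T\|$ be the length of $T$, counting each star as $\ell$ symbols. Since $\Omega_\Luk=1$,
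\begin{equation}\label{class}
0<\zeta_{\pi^{-1}(T)}\le\Omega_{\pi^{-1}(T)}\le2^{-\|T\|}.
\end{equation}
Both sums are computable uniformly in $T$, because their tails are bounded by the computable tails of the series for $\Omega_\Luk$.

Put $\eps=2^{-\ell}\le1/4$, $\eta=\eps^2/3$, $z=(1+\eta)/2$ and $y=1+\eps$. Let $Y_n$ be the sum of $z^{\|T\|}$ over all patterns with $\|T\|\le n$. We claim that $Y_n\le y$ for all $n$. Patterns with $\|T\|<\ell$ belong to $\Luk$, so
\[
Y_{\ell-1}\le(1+\eta)^\ell\le1+2\ell\eta\le y.
\]
Let $n\ge\ell-1$ and $Y_n\le y$. Every pattern is $0$, or $*$, or $1T_1T_2$ for patterns $T_1\ne u$ and $T_2$. The pattern $u$ contributes $z^{\ell-1}$ to $Y_n$. Therefore
\begin{align*}
Y_{n+1}&\le z+z^\ell+z(y-z^{\ell-1})y=z(1+y^2)-\eps z^\ell\\
&\le(1+\eta)(y+\eps^2/2)-\eps^2\le y,
\end{align*}
where the last step uses $y+\eps^2/2\le3/2$. This proves the claim.

With $\theta=-\log_2z$ we have shown that $\sum_T2^{-\theta\|T\|}\le y$. Enumerate the c.e.\ set $\pi(A)$ without repetitions, and sum $\gamma$ one whole class at a time. If $\pi(A)$ is finite, then $\gamma$ is computable. Otherwise Theorem~\ref{tadaki} applies, by (\ref{class}).
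\end{proof}

\begin{cor}\label{iota}
Let halting in Iota mean having a normal form, or having a head normal form, or having a weak head normal form. In each case the zeta number $\zeta$ of Iota satisfies $H(\zeta[n])\le0.9999\,n+O(1)$, so it is not asymptotically random. The same holds for its Omega number.
\end{cor}
\begin{proof}
Each of these properties is c.e.\ and invariant under $\beta$-conversion. The program $u=10100$ denotes $\iota(\iota\iota)=_\beta\mathsf{SK}=_\beta\lambda xy.y$, which discards its argument. So $u$ is an eraser, $\ell=6$, and $1-\log_2(1+1/12288)<0.9999$.
\end{proof}

\comm The conjecture in \cite{CS} does not specify an evaluation strategy, but the other usual choices do not rescue it. For normalisation under weak combinatory reduction, the program $110101000$, which reduces to $\mathsf K\iota$, is an eraser. Under call-by-value evaluation or strong normalisation, a program halts only if all its subprograms do, so every non-halting program is an eraser. In each case Theorem~\ref{erase} gives a rate below $1$.

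\section{Open problems}

Calude and Stay also asked whether $\sum_p4^{-|p|}$, taken over the domain of a universal self-delimiting machine with the Halting Problem as oracle, is random or asymptotically random. A negative answer is implicit in later work. Without an oracle, the first $n$ bits of this sum have complexity $n/2+O(1)$, and Calude, Hay and Stephan \cite{CHS} showed that such a sequence has bounded runs of zeros; see \cite[Theorems 3 and 23]{T13}. Both results relativise, and a sequence with bounded runs of zeros is not asymptotically random.

Theorem~\ref{pairs} concerns two sums over the domain of a machine. Which tuples of values can the zeta function $\sum_{x\in\dom(U)}N(x)^{-s}$ of a universal self-delimiting machine take at finitely many computable points $s\ge1$?

The proof of Corollary~\ref{iota} uses only one eraser, and we do not expect its constant to be sharp. Does $H(\zeta[n])/n$ converge for the zeta number of Iota? If so, is the limit computable?

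\begin{thebibliography}{99}
\bibitem{BL} G. Barmpalias, A. Lewis-Pye. Differences of halting probabilities, {\em J. Comput. System Sci.} 89 (2017), 349--360.
\bibitem{BGZ} M. Bendkowski, K. Grygiel, M. Zaionc. On the likelihood of normalisation in combinatory logic, arXiv:1607.04908, 2016.
\bibitem{BCH} L. Bienvenu, B. F. Csima, M. Harrison-Trainor. Some questions of uniformity in algorithmic randomness, arXiv:2111.01472, 2021.
\bibitem{CHS} C. S. Calude, N. J. Hay, F. Stephan. Representation of left-computable $\eps$-random reals, {\em J. Comput. System Sci.} 77 (2011), 812--819.
\bibitem{CHKW} C. S. Calude, P. H. Hertling, B. Khoussainov, Y. Wang. Recursively enumerable reals and Chaitin $\Omega$ numbers, {\em Theoret. Comput. Sci.} 255 (2001), 125--149.
\bibitem{CS} C. S. Calude, M. A. Stay. Natural halting probabilities, partial randomness, and zeta functions, {\em Inform. and Comput.} 204 (2006), 1718--1739.
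\bibitem{Ch} G. J. Chaitin. A theory of program size formally identical to information theory, {\em J. Assoc. Comput. Mach.} 22 (1975), 329--340.
\bibitem{DH} R. G. Downey, D. R. Hirschfeldt. {\em Algorithmic Randomness and Complexity}, Springer, New York, 2010.
\bibitem{DHN} R. G. Downey, D. R. Hirschfeldt, A. Nies. Randomness, computability, and density, {\em SIAM J. Comput.} 31 (2002), 1169--1183.
\bibitem{KS} A. Ku\v{c}era, T. A. Slaman. Randomness and recursive enumerability, {\em SIAM J. Comput.} 31 (2001), 199--211.
\bibitem{T09} K. Tadaki. Partial randomness and dimension of recursively enumerable reals, {\em Proc. MFCS 2009}; arXiv:0906.2812.
\bibitem{T13} K. Tadaki. Phase transition and strong predictability, arXiv:1304.6858, 2013.
\end{thebibliography}

\end{document}
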